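# Greedy Equivalence Search Can Overfit Sparse Gaussian Bayes Nets by a Nearly Linear Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulations suggest that Greedy Equivalence Search (GES) with the BIC score selects too many edges on linear Gaussian data, and that more data can increase the excess. This paper proves that the effect can be almost as large as counting allows. For every small $\varepsilon>0$ and infinitely many $n$, we construct Gaussian Bayes nets on $n$ nodes with at most two parents per node and small positive coefficients of constant size. On these nets, with high probability, GES returns at least $n^{2-\varepsilon}$ edges at any sample size between a polynomial in $n$ and $\exp(n^c)$, where the polynomial and $c>0$ depend on $\varepsilon$. In a range of smaller polynomial sample sizes it returns at most $n^{1+\varepsilon}$ edges. The lower bound also holds for the hybrid method ARGES when it is given the true skeleton or the true Markov blankets, and when the shrink phase is replaced by exact optimization over submodels. At the same sample sizes, every global BIC optimum has $O(n)$ edges. The bounds on the search concern one growth phase followed by one shrink phase.

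## 1 Introduction

A Gaussian Bayes net consists of a directed acyclic graph (DAG) and a linear equation for each node, which expresses the node in terms of its parents and an independent normal error. The standard score-based method for learning the graph is GES [9, 1]. Its growth phase adds edges greedily, and its shrink phase then deletes edges greedily. If the distribution is faithful to a target DAG, GES with the BIC score recovers the target's equivalence class in the large sample limit [1]. This paper asks how many superfluous edges it can return before that limit is reached.

**Motivation.** Schulte, Frigo and Greiner [14] measured the *overfitting factor* of GES, the number of learned edges divided by the number of target edges. They found that it rises with the number of nodes. For their larger graphs it also appeared to rise with the sample size, which is surprising for a consistent method. They attributed the overfitting to the BIC penalty, and proposed to control it with tests on Markov blankets and spouses. Their work raises four questions. How large can the factor be? Can more data really increase it? Is the score or the search responsible? Does knowledge of the Markov blankets prevent it?

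**Overview of Results.** For a connected target with $n$ nodes, the overfitting factor is at most $n/2$. We construct targets with at most two parents and five neighbors per node, and with coefficients within one percent of a small constant. For almost all coefficients in a box, the following table holds with high probability at each sample size $m$. The constants $a,b,c$ do not depend on $n$.

| Sample size | Edges returned by GES with BIC | Edges in a global BIC optimum |
|---|---|---|
| $n^a\le m\le n^{2a}$ | at most $n^{1+\varepsilon}$ | at most $6n$ |
| $n^{a+b}\le m\le \exp(n^c)$ | at least $n^{2-\varepsilon}$ | at most $6n$ |
| $m\to\infty$ | at most $2n$ | at most $2n$ |

The target is a long, wide ring. The first greedy steps miss the colliders at which the ring closes. Later steps add only short edges, because distant nodes are too weakly correlated. A DAG with short edges must interrupt the flow of dependence around the ring somewhere, and the early mistake forces it to do so in the wrong place. Every submodel inherits this interruption. We show that an interrupted graph needs nearly quadratically many edges to fit the data.

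Section 2 fixes notation and defines the searches that we treat. Section 3 constructs the targets. Section 4 states and proves the main theorem. Section 5 compares the search with exact score optimization and with the PC algorithm.

**Contributions.** (1) For targets of bounded degree, we determine the worst-case overfitting factor of two-phase GES up to a factor $n^\varepsilon$. (2) We prove that on a single target the factor can rise polynomially as the sample grows. (3) We give a method for bounding from below the size of *every* well-fitting submodel of a DAG. With it, only the first $n-1$ steps of the search have to be traced.

**Related Work.** *Score-based Methods.* Nazaret and Blei [11] observe in simulations that GES returns too many edges and scores below the target. They conjecture that excess insertions lead it into local maxima. Our theorem shows that such insertions can be impossible to undo within a shrink phase. Variants of GES with large sample guarantees appear in [2, 4, 5, 11]. It is known that GES can end at a suboptimal model when the distribution has no perfect map [3, 12], whereas almost all of our distributions are faithful. Van de Geer and Bühlmann [18] bound the number of edges in the *global* optimum of a penalized likelihood. We know of no published superlinear lower bound on the output size of GES for faithful targets of bounded degree at sample sizes where the global optimum is sparse.

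*Hybrid Methods.* Nandy, Hauser and Maathuis [10] introduce ARGES, which restricts the growth phase by means of an estimated skeleton or moral graph. They prove high-dimensional consistency of GES and ARGES, assuming lower bounds on nonzero partial correlations and a bound on the degrees reached in the growth phase. Our theorem shows that a small degree bound of this kind does not follow from sparsity of the target. The four-node configuration that closes our ring has the same graph as their Example 1, and our Lemma 3(c) is a quantitative counterpart of their Theorem 4.1. The idea of checking only blanket and spouse relations also appears in [14].

## 2 Basic Definitions

For background see [7, 15]. We identify nodes with variables and take all means to be known and zero. We write $|G|$ for the number of edges of a DAG $G$. Two nonadjacent nodes with a common child are **spouses**. A set is **ancestral** if it contains the parents of its members.

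We write $G\le H$, and call $G$ a **submodel** of $H$, if every d-connection of $G$ holds in $H$. In that case every adjacency of $G$ is an adjacency of $H$. We use the **moralization criterion** [7]: $u$ and $v$ are d-connected given $S$ if and only if they are joined by a path avoiding $S$ in the moral graph of the smallest ancestral set containing $S\cup\{u,v\}$.

Let $\Sigma$ be the target covariance matrix and $K=\Sigma^{-1}$. We write $r(u,v\mid S)$ for a partial correlation. Hats denote the corresponding quantities for a sample of size $m$. The **residual vector** of $v$ given $S$ is the vector $f$ with $f^{\top}X=X_v-E[X_v\mid X_S]$.

Fix a DAG $G$ and a topological order. Let $f_v$ and $\omega_v$ be the residual vector and conditional variance of $v$ given its parents. Let $f_v^\circ$ and $\omega_v^\circ$ be those given all its predecessors. The difference $e_v=f_v^\circ-f_v$ is supported on the predecessors of $v$, and

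$$K=\sum_v f_v^\circ f_v^{\circ\top}/\omega_v^\circ,\qquad \omega_v-\omega_v^\circ=e_v^\top\Sigma e_v. \tag{1}$$

The **misfit** of $G$ is the KL-divergence from the target to the closest distribution with structure $G$:

$$\kappa(G)=\tfrac12\sum_v\ln(\omega_v/\omega_v^\circ)=\tfrac12\Big(\sum_v\ln\omega_v-\ln\det\Sigma\Big). \tag{2}$$

A **trek** is a sequence of nodes that first moves strictly earlier in the order and then strictly later. Either part may be empty. Its earliest node is its **top**. Its **weight** is $\omega^\circ_{\rm top}$ times the product over its steps of the regression coefficients $\beta_{uv}=-f_v^\circ(u)$, where $u$ is the earlier end of the step. By the trek rule, $\Sigma(x,y)$ is the sum of the weights of all treks from $x$ to $y$ [16]. A **$G$-trek** is a trek all of whose steps are edges of $G$. It stays inside any ancestral set that contains its endpoints.

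For a penalty $\lambda>0$, define

$$\mathrm{score}(G)=-\sum_v\ln\hat\omega_v-\lambda|G|.$$

Up to an increasing affine transformation, **BIC** is the case $\lambda=(\ln m)/m$. Adding an edge $u\to v$, where $v$ currently has parent set $S$, changes the score by

$$-\ln\big(1-\hat r(u,v\mid S)^2\big)-\lambda. \tag{3}$$

A **two-phase search** proceeds as follows.

1. The *growth phase* starts from the empty graph. A move adds an edge between an *admissible* pair of nodes to some DAG in the current equivalence class. The search takes a highest-scoring move until no move improves the score. Call a DAG in the final class $H$.
2. The *shrink phase* returns any $G\le H$ with $\mathrm{score}(G)\ge\mathrm{score}(H)$.

The admissible pairs may change from step to step. Among the currently nonadjacent pairs, they must include all target adjacencies and all current spouses. Once the current graph contains every target adjacency, they must also include the target spouses.

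GES is the case in which all pairs are admissible. The two versions of ARGES [10, Definitions 4.1 and 4.2], started from the empty graph, qualify when given a supergraph of the target's moral graph or skeleton, respectively. The shrink phase may be greedy, or it may find the best of all submodels of $H$.

## 3 Design of the Target Networks

This section defines the targets and bounds their population and sample correlations. Fix $\varepsilon\in(0,1/2)$ and put $\eta=\varepsilon/300$. Throughout, $\rho>0$ is sufficiently small in terms of $\varepsilon$, and the integer $s$ is sufficiently large in terms of $\varepsilon$ and $\rho$. Constants in $O(\cdot)$ are absolute.

### 3.1 Structure and Coefficients

Put $N=2^s$, $R=\lceil N^\eta\rceil$ and $L=100R$. We may assume $R\ge20s$. The nodes are the pairs $(i,x)$ with **layer** $0\le i\le L$ and **strand** $0\le x<N$, so $n=(L+1)N$. The target $G^*$ has the following edges.

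1. *Strand edges* $(i,x)\to(i+1,x)$ for $0\le i<L$.
2. *Mixing edges* $(i,x)\to(i+1,\;x+2^{\,i\bmod s})$ for $30R\le i<70R$, with strands taken modulo $N$. Together with the strand edges these form a version of the butterfly network.
3. *Spine edges* $(0,x)\to(0,x+1)$ for $0\le x<N-1$.
4. *Closing edges* $(0,x)\to(L,x)$ and *shield edges* $(0,x)\to(L-1,x)$.

Every node has at most two parents and five neighbors, and $n\le|G^*|\le2n$.

The **strong** edges are the spine edges, the closing edges, and all strand edges except those leaving layer $50R$. Their coefficients are arbitrary in $[(1-\eta)\rho,\rho]$. All other coefficients are arbitrary in $[(1-3\eta)\rho,(1-2\eta)\rho]$. The error variances are 1. Almost all of these choices are faithful to $G^*$, by the usual genericity theorem [15]. Fixing the variances does no harm here, since any model can be rescaled to unit error variances.

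The strong edges form a spanning tree. Let $W$ be this tree oriented away from some root, so that no path in $W$ has a collider. In $G^*$, two strong edges point into the same node only at the nodes $(L,x)$, and their tails are then joined by a shield edge.

Place the layers around a circle of length $L$, with layer $L$ at the same point as layer 0. The **distance** between two nodes or layers is their distance on this circle. The **core** consists of layers $38R$ to $62R$. Within the core, distance is just the difference of layer numbers.

### 3.2 Decay of Correlations

Let $B_{uv}$ be the coefficient of $u\to v$, or 0 if there is no such edge. Then $I-K=B+B^\top-BB^\top$. Let $\bar B$ have entry $\rho$ on every edge of $G^*$ and on the extra pair $(0,N-1)\to(0,0)$, and entry 0 elsewhere. As in walk-sum analysis [8], we compare the target with a nonnegative model:

$$M=\bar B+\bar B^\top+\bar B\bar B^\top,\qquad \Gamma=(I-M)^{-1}=\sum_{t\ge0}M^t.$$

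Entrywise, $|I-K|\le M$. Each row of $M$ has at most 13 nonzero entries and sums to at most $6\rho$. Hence each row of $\Gamma-I$ sums to at most $7\rho$. Put

$$\theta=\frac{2\rho}{1-6\rho},\qquad \mu=2(1-3\eta)\rho.$$

For small $\rho$ we have $\theta\le1/8$ and $\theta/\mu\le2^{5\eta}$.

**Lemma 1.**

*(a) The eigenvalues of $\Sigma$ and all conditional variances lie in $[1/2,2]$. Entrywise, $|\Sigma-I|\le\Gamma-I$. For $u,v\notin S$, we have $|\mathrm{Cov}(u,v\mid S)|\le\Gamma(u,v)$. The coefficient of $u$ in any regression of $v$ has absolute value at most $2\Gamma(u,v)$.*

*(b) For distinct $u,v\notin S$, we have $r(u,v\mid S)=B_{uv}+B_{vu}+O(\rho^2)$.*

*(c) Let $u$ be in the core and $0\le d\le R$. The sum of $\Gamma(u,v)$ over all $v$ at distance at least $d$ from $u$ is at most $4\theta^d$. If $d\ge s$, then $\Gamma(u,v)\le4\theta^d/N$ for each $v$ at distance $d$.*

*(d) If $u,v$ are core nodes at distance $d\ge s$, then $\Sigma(u,v)\ge\mu^d/N$.*

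*Proof.* Let $T$ be the complement of $S$. The conditional covariance matrix given $S$ is

$$(K_{TT})^{-1}=\sum_{t\ge0}\big((I-K)_{TT}\big)^t. \tag{4}$$

This series is dominated term by term by the series for $\Gamma$. The eigenvalues of $K$ are within $6\rho$ of 1. A regression coefficient is a conditional covariance divided by a conditional variance. These facts give (a). The terms of (4) with $t\ge2$ sum to $O(\rho^2)$, which gives (b).

For (c), view $\Gamma(u,v)$ as a sum over walks, weighted by the entries of $M$. Within distance $R$ of the core, a step changes the layer by at most one. There the upward steps from a node have total weight $2\rho$, as do the downward steps. A walk from $u$ that reaches distance $d$ contains $d$ such upward steps or $d$ such downward steps. These walks therefore have total weight at most

$$2\sum_{t\ge d}\binom td(2\rho)^d(6\rho)^{t-d}=\frac{2(2\rho)^d}{(1-6\rho)^{d+1}}\le4\theta^d.$$

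Next, partition $M$ into $N\times N$ blocks by layer. All blocks are circulant, so they commute. In the mixing region the upward block from layer $i$ is $\rho(I+\Pi^{2^{i\bmod s}})$, where $\Pi$ is the cyclic shift, and the downward block is its transpose. The product $\prod_{j<s}(I+\Pi^{2^j})$ is the all-ones matrix. If $d\ge s$, every sequence of layers leading from $u$ to $v$ contributes a product with this factor. So $\Gamma(u,\cdot)$ is constant on the layer of $v$, and the second claim follows from the first.

For (d), all coefficients are positive. Expanding $\Sigma=(I-B)^{-\top}(I-B)^{-1}$ shows that $\Sigma(u,v)$ is at least the sum, over collider-free paths between $u$ and $v$ in $G^*$, of the products of their coefficients. By the all-ones identity, there are $2^{d-s}$ directed paths between $u$ and $v$. Each contributes at least $(\mu/2)^d$. ∎

### 3.3 Sampling Error

Let $\xi=\max_{u,v}|\hat\Sigma(u,v)-\Sigma(u,v)|$. The next lemma controls all conditioning sets at once.

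**Lemma 2.** *If $(|S|+1)\xi$ is below a small absolute constant, then the sample conditional covariances and partial correlations given $S$ are within $O(\xi)$ of their population values.*

*Proof.* Let $f,f'$ be the residual vectors of $u,v$ given $S$, where $u=v$ is allowed. By Lemma 1(a), their $\ell_1$-norms are at most 2. Thus $f^\top\hat\Sigma f'$ is within $4\xi$ of $\mathrm{Cov}(u,v\mid S)$.

Since $\Sigma f$ and $\Sigma f'$ vanish on $S$, the entries of $\hat\Sigma f$ and $\hat\Sigma f'$ on $S$ are at most $2\xi$ in absolute value. The eigenvalues of $\hat\Sigma_{SS}$ are at least $1/4$. Hence

$$\big|f^\top\hat\Sigma f'-\widehat{\mathrm{Cov}}(u,v\mid S)\big|=\big|(\hat\Sigma f)_S^\top\,\hat\Sigma_{SS}^{-1}\,(\hat\Sigma f')_S\big|\le16|S|\xi^2. \tag{5}$$

This proves the claim for covariances. The claim for correlations follows because conditional variances are at least $1/2$. ∎

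By Bernstein's inequality and a union bound, there is an absolute $C$ such that, for $m\ge\ln n$, we have $\xi\le C\sqrt{(\ln n)/m}$ with probability at least $1-1/n$. Call such a sample **good**. Let $a\ge4$ be a sufficiently large absolute constant, and consider penalties with

$$a(\ln n)/m\le\lambda\le n^{-3}. \tag{6}$$

For a good sample, Lemma 2 shows that *every* sample partial correlation and conditional variance is then within $\sqrt\lambda/5$ of its population value. BIC satisfies (6) whenever $m\ge n^a$.

## 4 Analysis of the Search

**Theorem 1.** *For every $\varepsilon\in(0,1/2)$ and every sufficiently small $\rho$, there are constants $b\ge3$ and $c>0$ with the following property. Let $s$ be sufficiently large, take any coefficients allowed in Section 3.1, and fix a sample size $m$. With probability at least $1-1/n$, all two-phase searches satisfy the following.*

1. *If $a(\ln n)/m\le\lambda\le n^{-b}$ and $\lambda\ge\exp(-n^c)$, the output has at least $n^{2-\varepsilon}$ edges. For BIC this applies whenever $n^{a+b}\le m\le\exp(n^c)$.*
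2. *If $a(\ln n)/m\le\lambda\le n^{-b}$, the growth phase ends with at least $n^{2-\varepsilon}$ edges. For BIC this applies whenever $m\ge n^{a+b}$.*
3. *For BIC with $n^a\le m\le n^{2a}$, the output has at most $n^{1+\varepsilon}$ edges.*

We first establish three properties of the growth phase. We then show that these properties force every well-fitting submodel to be dense.

### 4.1 The Growth Phase

**Lemma 3.** *Suppose that the sample is good and (6) holds. Let $H$ be the result of the growth phase.*

*(a) $W\le H$.*

*(b) Any two nodes adjacent in $H$ are joined by a walk along nonzero entries of $M$ with at most $\ln(1/\lambda)/\big(2\ln\frac1{48\rho}\big)$ steps. In particular, if $\lambda\ge e^{-R}$, their distance is at most $R$.*

*(c) Every DAG $G$ with $\mathrm{score}(G)\ge\mathrm{score}(H)$ has $\kappa(G)=O(n\sqrt\lambda)$.*

*Proof.* (a) Let $u-v-z$ be a path in $W$. Write $\alpha,\alpha',\gamma$ for the marginal correlations of the pairs $uv$, $vz$ and $uz$. By Lemma 1(b), $\alpha,\alpha'\in[0.98\rho,1.01\rho]$ and $\gamma\le1.01\rho$.

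We also have $\gamma\ge0.9\alpha\alpha'$. If $v$ is not a collider on this path in $G^*$, this follows from positivity, as in Lemma 1(d). If it is a collider, then $u$ and $z$ are joined by a shield edge, and $\gamma\ge\rho/2$.

Now $r(u,v\mid z)=(\alpha-\alpha'\gamma)q>0$, where

$$1\le q=\big((1-\alpha'^2)(1-\gamma^2)\big)^{-1/2}\le1+0.51(\alpha'^2+\gamma^2).$$

Consequently

$$\begin{aligned}\alpha-r(u,v\mid z)&\ge\alpha'\gamma-0.51\alpha\gamma^2-0.51\alpha\alpha'^2\\&\ge0.9\alpha'\gamma-0.51\alpha\alpha'^2\ge0.3\alpha\alpha'^2\ge\rho^3/4.\end{aligned} \tag{7}$$

Suppose inductively that the current graph consists of some but not all adjacencies of $W$ and has no colliders. In every equivalent DAG, each node has at most one parent. Any missing strong edge $uv$ can be added with an empty conditioning set: root the component of $v$ at $v$ and add $u\to v$. This move is admissible, creates no collider, and improves the score.

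By (3) and Lemma 1(b), this move beats every move on a pair that is not a strong edge. By (7), it beats every move on the same pair with a nonempty conditioning set. The sampling error, at most $n^{-3/2}$, affects neither comparison. So every best move has this form. After $n-1$ moves the search reaches the class of $W$, and later moves only add d-connections.

(b) An improving move has $\hat r^2>1-e^{-\lambda}\ge\lambda/2$, so $|r|\ge\sqrt\lambda/2$. By Lemma 1(a), its endpoints satisfy $\Gamma(u,v)\ge\sqrt\lambda/4$. If the shortest walk between them has $t\ge1$ steps, then $\Gamma(u,v)\le2(6\rho)^t$. Hence $\lambda\le(48\rho)^{2t}$, which is the first claim. Each step covers distance at most 2, and $48\rho\le1/e$, which gives the second.

(c) Fix a topological order of $H$. Let $u$ precede $v$, and suppose the pair is nonadjacent and admissible. Adding $u\to v$ does not improve the score, so

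$$|r(u,v\mid \mathrm{Pa}_H(v))|\le1.2\sqrt\lambda,\qquad|\mathrm{Cov}(u,v\mid \mathrm{Pa}_H(v))|\le3\sqrt\lambda. \tag{8}$$

By Lemma 1(b), no target adjacency satisfies (8). So $H$ contains all target adjacencies. Therefore all nonadjacent pairs that are spouses in $H$ or in $G^*$ are admissible.

Use the vectors $e_v$ of Section 2 for $H$, and let $\bar e=\max_{u,v}|e_v(u)|$. Consider a predecessor $u$ of $v$.

Suppose first that $u$ is a parent of $v$ or that the pair is admissible. We have $(\Sigma f_v^\circ)(u)=0$. Also $(\Sigma f_v)(u)$ is either 0 or the covariance in (8). So $|(\Sigma e_v)(u)|\le3\sqrt\lambda$, and Lemma 1(a) gives

$$|e_v(u)|\le3\sqrt\lambda+7\rho\bar e.$$

Otherwise $K(u,v)=0$, $f_v(u)=0$, and $u,v$ have no common child in $H$. By (1),

$$e_v(u)=f^\circ_v(u)=-\omega_v^\circ\sum_{w\text{ after }v}f_w^\circ(u)f_w^\circ(v)/\omega_w^\circ.$$

For each $w$, one of $u,v$ is not a parent of $w$. The corresponding factor is an entry of $e_w$, and the other factor is bounded by Lemma 1(a). Thus

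$$|e_v(u)|\le8\bar e\sum_{w\ne u,v}\big(\Gamma(u,w)+\Gamma(v,w)\big)\le112\rho\bar e.$$

The two cases give $\bar e\le3\sqrt\lambda+112\rho\bar e$, so $\bar e\le6\sqrt\lambda$. By (1) and (2), $\kappa(H)=O(n^2\lambda)$.

Finally, if $G$ scores at least as well as $H$, then its sum $\sum_v\ln\hat\omega_v$ exceeds that of $H$ by at most $n^2\lambda$. Passing to population variances changes each sum by $O(n\sqrt\lambda)$. So $\kappa(G)=O(n^2\lambda+n\sqrt\lambda)=O(n\sqrt\lambda)$. ∎

### 4.2 A Gap in the Wrong Place

The next lemma finds an ancestral set of $H$ that has many nodes on both sides of a long zone of mixing layers, but meets only a limited number of strands in that zone. Define the layer intervals

$$O^-=[39R,40R),\quad Z^-=[40R,49R],\quad Z^+=[51R,60R],\quad O^+=(60R,61R].$$

**Lemma 4.** *Suppose that $W\le H$ and that adjacent nodes of $H$ have distance at most $R$. For each integer $1\le k\le N$ there is an ancestral set $A$ of $H$ such that*

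1. *each of $O^-$ and $O^+$ contains at least $k$ nodes of $A$;*
2. *in one of $Z^-$ and $Z^+$, every layer contains at most $k$ nodes of $A$.*

*Proof.* Fix a topological order of $H$. Let $A$ be the shortest initial segment that meets at least $k$ strands within $Z^-$ and at least $k$ strands within $Z^+$. One of these two counts equals $k$, which gives the second claim.

We use an analogue of the fill-path lemma of [13]. Suppose $p,q\in A$, and the interior of the path between them in $W$ lies outside $A$. Say $p$ precedes $q$. This path d-connects $p$ and $q$ in $W$ given the other predecessors of $q$. They are therefore d-connected in $H$ given the same set, so $p$ is a parent of $q$. In particular, their distance is at most $R$.

Take a strand that meets $A$ in $Z^-$, and let $p$ be its lowest-layer node in $A\cap Z^-$. Follow the path in $W$ from $p$ to some node of $A\cap Z^+$. This path descends the strand to layer 0, follows the spine, crosses a closing edge, and descends from layer $L$.

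Let $q$ be the first node of $A$ after $p$ on this path. It is within distance $R$ of $p$. Layer 0 and the layers from $51R$ to $L$ are farther away than that. So $q$ lies below $p$ on the same strand, and by the choice of $p$ it lies in $O^-$.

Thus $k$ different strands meet $A$ in $O^-$. The argument for $O^+$ is symmetric, starting from the highest-layer node of a strand in $A\cap Z^+$. ∎

### 4.3 The Cost of a Gap

Individual partial correlations are difficult to bound from below, because paths can cancel. We therefore use lower bounds only for marginal covariances. These must be carried by treks, and we bound from above the share that can pass through a single node or a single long edge. Put

$$h=N^{45\eta},\qquad g=N^{46\eta},\qquad b_0=3+18\log_2(1/\mu).$$

Then $\theta^d\le h\mu^d$ for $d\le9s$. For large $s$, the inequality $\kappa(G)\le n^{-b_0}$ implies $120\sqrt{\kappa(G)}\le\mu^{9s}/N$.

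**Lemma 5.** *Suppose $\kappa(G)\le n^{-b_0}$. Let $X$ and $Y$ be nonempty subsets of layers $i<j$ in $[39R,61R]$, with $2s\le j-i\le9s$. Call a node near if its distance from layer $i$ is less than $10s$.*

*(a) Let $J$ be a block of $s$ consecutive layers between $i$ and $j$, at distance at least $s$ from both. Suppose some ancestral set of $G$ contains $X\cup Y$ and has fewer than $N/g$ nodes in each layer of $J$. Then $|G|\ge|X||Y|/g$.*

*(b) Let $U$ be a set with at most $\min(|X|,|Y|)/g$ near nodes in each layer. Then some $G$-trek from $X$ to $Y$ consists of near nodes and avoids $U$.*

*Proof.* Fix a topological order of $G$. Put $d=j-i$ and $\Phi=|X||Y|\mu^d/N$. By Lemma 1(d) and the trek rule, the treks from $X$ to $Y$ have total absolute weight at least $\Phi$.

*Bounding trek weights.* Let $T$ consist of $v$ and all later nodes. For $u$ before $v$,

$$\omega_v^\circ=(K_{TT})^{-1}(v,v),\qquad \beta_{uv}=-\sum_{w\in T}(K_{TT})^{-1}(v,w)\,K(w,u).$$

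Let $\bar\omega_v$ and $\bar\beta_{uv}$ be the same quantities for the positive definite matrix $I-M$ in place of $K$. By (4), $|\beta_{uv}|\le\bar\beta_{uv}$ and $\max(1,\omega^\circ_v)\le\bar\omega_v$. So the absolute weight of a trek is at most its barred weight. By the trek rule, the barred weights of the treks from $x$ to $y$ sum to $\Gamma(x,y)$. In particular, $\bar\beta_{uv}\le\Gamma(u,v)$.

Cutting a trek at a node, or removing one of its steps, leaves two treks. The additional top contributes a factor $\bar\omega\ge1$. Hence, among treks from $x$ to $y$:

- those through a node $u$ have total absolute weight at most $\Gamma(x,u)\Gamma(u,y)$;
- those that step from $u$ to $u'$, with coefficient $\beta$, have total absolute weight at most $\Gamma(x,u)\,|\beta|\,\Gamma(u',y)$.

*Discarding negligible treks.* If a predecessor $u$ is not a parent of $v$ in $G$, then $|\beta_{uv}|=|e_v(u)|$. By (1) and (2),

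$$\|e_v\|_2^2\le2(\omega_v-\omega_v^\circ)\le4\ln(\omega_v/\omega_v^\circ)\le8\kappa(G).$$

The rows of $\Gamma$ sum to at most 2. So the treks from $X$ to $Y$ that are not $G$-treks have total absolute weight at most $12|X||Y|\sqrt{\kappa(G)}\le\Phi/10$.

By Lemma 1(c), the treks that contain a node that is not near have total absolute weight at most

$$8|X|\theta^{10s}\le8|X|h\mu^{9s}N^{-3}\le\Phi/10.$$

The remaining treks are $G$-treks of near nodes, with total absolute weight at least $0.8\Phi$. Near nodes lie in the core and are less than $20s\le R$ apart, so Lemma 1(c) applies to every pair of them. In each product below, the distances involved sum to at least $d$.

*Part (a).* Every remaining trek lies in the given ancestral set. It either visits $J$ or uses an edge that jumps over $J$. The treks through one node of $J$ contribute at most

$$16|X||Y|\theta^d/N^2\le16h\Phi/N.$$

There are at most $sN/g$ such nodes, so together they contribute at most $16sh\Phi/g\le0.3\Phi$.

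The ends of an edge that jumps over $J$ are more than $s$ apart. In each direction of traversal, the treks using that edge contribute at most

$$\sum_{x\in X}\Gamma(x,u)\cdot\Gamma(u,u')\cdot\sum_{y\in Y}\Gamma(u',y)\le\frac{64\theta^d}N\le\frac{64h\Phi}{|X||Y|}.$$

These edges must account for at least $\Phi/2$. So there are at least $|X||Y|/(256h)\ge|X||Y|/g$ of them.

*Part (b).* A near node is at distance at least $s$ from one of the layers $i,j$. The treks through it therefore contribute at most

$$16\theta^d\max(|X|,|Y|)/N\le16h\Phi/\min(|X|,|Y|).$$

There are fewer than $20s$ near layers. So the near nodes of $U$ account for at most $320sh\Phi/g<0.8\Phi$, and some remaining trek avoids $U$. ∎

We can now prove the main structural result. It refers to neither a sample nor an algorithm.

**Proposition 1.** *Suppose that $W\le H$ and that adjacent nodes of $H$ have distance at most $R$. Then every $G\le H$ with $\kappa(G)\le n^{-b_0}$ has at least $n^{2-\varepsilon}$ edges.*

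*Proof.* Put $k=\lfloor N/(3g^2)\rfloor$. For large $s$,

$$\frac{(k/R)^2}{g}\ge\frac{N^2}{36R^2g^5}\ge\frac{N^{2-232\eta}}{144}\ge n^{2-\varepsilon},$$

because $n\le201N^{1+\eta}$ and $\varepsilon=300\eta$. Assume for contradiction that $|G|<(k/R)^2/g$.

Take $A$ from Lemma 4. There are layers $i_0\in O^-$ and $j_0\in O^+$ that each contain at least $k/R$ nodes of $A$. Let $A^*$ consist of $A$ and its ancestors *in $G$*. Relative to a given set, call a layer **occupied** if it contains at least $k/R$ nodes of the set, and **full** if it contains at least $N/g$.

*Step 1: for $A^*$, successive occupied layers in $[i_0,j_0]$ are less than $3s$ apart.*

Suppose some successive pair is at least $3s$ apart. Enlarge $A^*$ one node at a time, keeping it ancestral in $G$. While the pair is more than $6s$ apart, wait until a layer between them becomes occupied, and replace the pair by the ends of the longer part.

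This process ends with an ancestral set that has successive occupied layers $i<j$ with $3s\le j-i\le6s$. Each layer between them has fewer than $k/R\le N/g$ nodes of the set. Lemma 5(a) with $J=[i+s,i+2s-1]$ gives $|G|\ge(k/R)^2/g$, contrary to assumption.

From now on, occupied and full refer to $A^*$.

*Step 2: every block $J$ of $s$ consecutive layers in $[i_0+s,j_0-s]$ contains a full layer.*

On each side of $J$, take the closest occupied layer at distance at least $s$ from $J$. By Step 1, these two layers are between $2s$ and $9s$ apart. If $J$ had no full layer, Lemma 5(a) would again give $|G|\ge(k/R)^2/g$.

It follows that there are layers

$$i_0=t_0<t_1<\dots<t_\ell=j_0$$

whose successive differences lie in $[2s,9s]$ and whose interior members are full. Indeed, while $j_0-t_\nu>9s$, choose a full layer $t_{\nu+1}$ in $[t_\nu+2s,t_\nu+3s-1]$, and then finish with $j_0$.

*Step 3: a thin set separates the two sides.*

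Let $[z,z+9R]$ be the zone in which $A$ has at most $k$ nodes per layer. Let $Z_0=[z+3R,z+6R]$, and let $U$ be the set of nodes of $A$ in $Z_0$. Consider the skeleton of $G$ restricted to the core nodes of $A^*\setminus U$. Color a component red if it contains a node of $A$ in a layer below $Z_0$, and blue otherwise.

We claim that every core node of $A$ above $Z_0$ is blue. If not, some path in this skeleton contains nodes $p,q\in A$ on opposite sides of $Z_0$, with no node of $A$ between them. This path lies in $A^*$. By the moralization criterion, $p$ and $q$ are d-connected in $G$ given $A\setminus\{p,q\}$.

Since $G\le H$, they are also d-connected in $H$ given this set. But $A$ is ancestral in $H$, so by the same criterion $p$ and $q$ are adjacent or have a common child in $H$. Their distance is then at most $2R$. This is impossible, because they lie on opposite sides of $Z_0$.

*Step 4: the thin set cannot carry the covariance.*

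Layer $t_0$ contains a red node and layer $t_\ell$ a blue node. Label these layers red and blue, respectively. Each interior layer $t_\nu$ contains at least $N/g\ge3gk$ nodes of $A^*$, of which at most $k$ lie in $U$. So it contains at least $gk$ nodes of one color. Label it with such a color.

For some $\nu$, layer $t_\nu$ is labeled red and $t_{\nu+1}$ blue. Let $X$ be the red nodes of the first and $Y$ the blue nodes of the second. The hypothesis of Lemma 5(b) holds for $U$. If both layers are interior, this is because $\min(|X|,|Y|)\ge gk$. Otherwise $U$ has no near nodes, because $i_0$ and $j_0$ are more than $3R$ from $Z_0$.

So a $G$-trek joins $X$ to $Y$ within the core and avoids $U$. It lies in $A^*$, since $A^*$ is ancestral. It therefore connects a red node to a blue node in the restricted skeleton, a contradiction. ∎

### 4.4 Proof of Theorem 1

Take $b=2b_0+3$ and $c=\eta/2$, so that $n^c\le R$ for large $s$. The hypotheses of all three parts imply (6). Suppose the sample is good, which has probability at least $1-1/n$.

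For part 1, we have $\lambda\ge e^{-R}$. By Lemma 3(a) and (b), $H$ satisfies the hypotheses of Proposition 1. By Lemma 3(c), the output $G\le H$ has $\kappa(G)=O(n^{1-b/2})\le n^{-b_0}$. Proposition 1 gives the bound. The same argument applies to $G=H$.

For part 2, it remains to treat $\lambda<\lambda_0=\exp(-n^c)$. By (3), the ranking of moves does not depend on the penalty. So an initial portion of the run is a complete growth phase for the penalty $\lambda_0$. By part 1, that portion already adds $n^{2-\varepsilon}$ edges.

For part 3, we have $\lambda\ge n^{-2a}$. By Lemma 3(b), the neighbors of a node in $H$ are reached by walks of at most $t=a(\ln n)/\ln\frac1{48\rho}$ steps. There are at most $14^t$ such nodes, and $14^t\le n^\varepsilon$ for small $\rho$. Hence $|G|\le|H|\le n^{1+\varepsilon}$. ∎

## 5 Comparison With Exact Scoring and Constraint-Based Search

The overfitting on these targets is due to the search. BIC itself prefers the target to every dense graph, and local tests identify the target from few samples. Both arguments below are of a standard kind; compare [18] for the first and the restricted strong faithfulness condition of [17] for the second.

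**Proposition 2.** *Consider any target of Section 3.1.*

*(a) If $m\ge n^a$, then with probability at least $1-2/n$, every DAG with more than $3|G^*|$ edges has a lower BIC score than $G^*$.*

*(b) There is a constant $C_\rho$ such that, if $m\ge C_\rho\ln n$, the PC algorithm [15] with threshold $\rho^2/4$ on absolute sample partial correlations returns the class of $G^*$ with probability at least $1-1/n$.*

*Proof.* (a) Let $\mathcal L$ denote log-likelihood and $P$ the target distribution. For a DAG $G$, let $Q_G$ be the distribution with structure $G$ and population parameters $f_v,\omega_v$. Let $\hat Q_G$ be the maximum likelihood fit.

A likelihood ratio has mean 1. By Markov's inequality, the bound

$$\mathcal L(Q_G)-\mathcal L(P)\le(3|G|+2)\ln n$$

fails with probability at most $n^{-3|G|-2}$. There are at most $n^{2k}$ DAGs with $k$ edges, so with probability at least $1-1/n$ it holds for all $G$.

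Put $\sigma_v=f_v^\top\hat\Sigma f_v$. Then

$$\mathcal L(\hat Q_G)-\mathcal L(Q_G)=\frac m2\sum_v\Big(\frac{\sigma_v}{\omega_v}-1-\ln\frac{\hat\omega_v}{\omega_v}\Big).$$

For a good sample, $\sigma_v=\omega_v+O(\xi)$, and (5) gives $\hat\omega_v=\sigma_v+O(|\mathrm{Pa}_G(v)|\xi^2)$. So the right side is $O((|G|+n)m\xi^2)=O((|G|+n)\ln n)$.

Now $\mathcal L(\hat Q_{G^*})\ge\mathcal L(P)$ and $n\le|G^*|$. Hence any $G$ that scores at least as well as $G^*$ satisfies

$$(|G|-|G^*|)\ln m\le C'(|G|+|G^*|)\ln n$$

for an absolute $C'$. We may take $a\ge2C'$, which gives $|G|\le3|G^*|$.

(b) For a good sample and large $C_\rho$, Lemma 2 shows that all sample partial correlations with $|S|\le5$ are accurate to $\rho^2/8$. By Lemma 1(b), tests of these orders remove no target edge. Every other pair is separated by a parent set of size at most two. So PC finds the skeleton and makes no tests of higher order.

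For nonadjacent $u,z$ with a common neighbor $w$, let $\pi_w\ge0.98\rho^2$ be the product of the two coefficients on $u-w-z$. Expanding (4) to second order gives

$$\mathrm{Cov}(u,z\mid S)=\sum_{\text{noncolliders }w\notin S}\pi_w-\sum_{\text{colliders }w\in S}\pi_w+O(\rho^3).$$

No nonadjacent pair has common neighbors of both kinds. Four-cycles occur only in the mixing region. There, nodes two layers apart have only noncolliders as common neighbors. Two nodes in layer $i$ share a parent only if their strands differ by $\pm2^{(i-1)\bmod s}$, and share a child only if they differ by $\pm2^{\,i\bmod s}$. These differences are distinct modulo $N$.

So $|r(u,z\mid S)|\ge\rho^2/2$ whenever $S$ omits a noncollider or includes a collider among the common neighbors. PC therefore classifies every unshielded triple correctly. ∎

The first two rows of the table in Section 1 follow from Theorem 1 and Proposition 2(a). The last row follows, for faithful coefficients, from the consistency of BIC and GES [1].

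## 6 Conclusion and Future Work

On faithful Gaussian targets with two parents per node, the overfitting factor of two-phase GES can rise from at most $n^\varepsilon$ to at least $n^{1-\varepsilon}/2$ as the sample grows. Thus the trend reported in [14] can occur at nearly the largest possible scale. On our targets its cause is a set of colliders missed during the first $n-1$ moves. No penalty in the range of Theorem 1(1) removes the excess, nor does an exact shrink phase, nor does giving ARGES the true skeleton or Markov blankets.

The result is a worst-case, asymptotic one with large constants. It does not show that the same mechanism drives simulations on small random graphs. It also does not cover searches that repeat or interleave their phases, or that reverse compelled edges [6, 11]. In particular, it does not cover the hybrid procedure of [14], which can accept score-lowering moves, prunes by tests, and then grows again.

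Proposition 1 gives a reason for such further steps: on our targets, no submodel of the first growth phase is both sparse and well-fitting. Whether repeated growth and shrinkage can also end with nearly quadratically many edges remains open.

## References

[1] D. M. Chickering. Optimal structure identification with greedy search. *JMLR*, 3:507–554, 2002.

[2] D. M. Chickering. Statistically efficient greedy equivalence search. In *UAI*, 2020.

[3] D. M. Chickering and C. Meek. Finding optimal Bayesian networks. In *UAI*, 2002.

[4] D. M. Chickering and C. Meek. Selective greedy equivalence search: Finding optimal Bayesian networks using a polynomial number of score evaluations. In *UAI*, 2015.

[5] A. Ejaz and E. Bareinboim. Less greedy equivalence search. arXiv:2506.22331, 2025.

[6] A. Hauser and P. Bühlmann. Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. *JMLR*, 13:2409–2464, 2012.

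[7] S. L. Lauritzen. *Graphical Models*. Oxford University Press, 1996.

[8] D. M. Malioutov, J. K. Johnson, and A. S. Willsky. Walk-sums and belief propagation in Gaussian graphical models. *JMLR*, 7:2031–2064, 2006.

[9] C. Meek. *Graphical Models: Selecting Causal and Statistical Models*. PhD thesis, Carnegie Mellon University, 1997.

[10] P. Nandy, A. Hauser, and M. H. Maathuis. High-dimensional consistency in score-based and hybrid structure learning. *Annals of Statistics*, 46(6A):3151–3183, 2018.

[11] A. Nazaret and D. Blei. Extremely greedy equivalence search. In *UAI*, 2024.

[12] J. D. Nielsen, T. Kočka, and J. M. Peña. On local optima in learning Bayesian networks. In *UAI*, 2003.

[13] D. J. Rose, R. E. Tarjan, and G. S. Lueker. Algorithmic aspects of vertex elimination on graphs. *SIAM Journal on Computing*, 5(2):266–283, 1976.

[14] O. Schulte, G. Frigo, and R. Greiner. A hybrid method for learning edge-minimal Gaussian I-maps. Manuscript.

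[15] P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2000.

[16] S. Sullivant, K. Talaska, and J. Draisma. Trek separation for Gaussian graphical models. *Annals of Statistics*, 38(3):1665–1685, 2010.

[17] C. Uhler, G. Raskutti, P. Bühlmann, and B. Yu. Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, 41(2):436–463, 2013.

[18] S. van de Geer and P. Bühlmann. $\ell_0$-penalized maximum likelihood for sparse directed acyclic graphs. *Annals of Statistics*, 41(2):536–567, 2013.
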